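# The number of different paths in a flow decomposition whose longest path is short

Claude

*Autonomous unpublished manuscript*

## Abstract

An integral flow on a directed acyclic graph with $m$ arcs can always be decomposed into at most $m$ different paths with integral multiplicities. Given non-negative costs on the arcs, we ask how many different paths are needed when the longest one must be within a factor $1+\varepsilon$ of the best value over all integral decompositions. For $0\le\varepsilon\le 1/2$, the worst-case answer is $\Theta(m\log\min\{m,1/\varepsilon\})$. The lower bound is established first, on graphs with polynomially bounded costs and a unique optimal decomposition. The upper bound, which is an existence result, comes next. Finally, for $\varepsilon>0$, a polynomial algorithm reduces any given decomposition to $O(m/\varepsilon)$ different paths and lengthens its longest path by a factor of at most $1+\varepsilon$.

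## 1 Definitions and notations

Let $G=(V,A)$ be a directed acyclic graph with $n$ nodes, $m$ arcs, a source $s$ and a sink $t$. Parallel arcs are allowed. An instance consists of $G$, a cost function $\lambda:A\to\mathbb Z_{\ge0}$ and an $s$-$t$ flow $f:A\to\mathbb Z_{>0}$. We identify a path $P$ with its incidence vector and write $\lambda(P)$ for its cost.

A *decomposition* $D$ is a set of different $s$-$t$ paths with positive integral multiplicities $\mu_P$ such that $\sum\mu_PP=f$. We write $|D|$ for the number of these paths and $\Lambda(D)$ for the largest of their costs. The shortest longest path problem, SLP, asks for the minimum $\Lambda^*$ of $\Lambda(D)$. Logarithms are in base 2, and $[k]=\{1,\dots,k\}$.

The quantities $|D|$ and $\Lambda(D)$ can be in conflict. Join $s$ to a node $v$ by an arc of cost 1 and flow 1 and by an arc of cost 0 and flow 2. Join $v$ to $t$ in the same way. The only decomposition with two different paths has $\Lambda=2$, whereas three paths achieve $\Lambda^*=1$.

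To measure this conflict, let $\sigma(m,\varepsilon)$ be the smallest integer such that every instance with at most $m$ arcs has a decomposition with $\Lambda(D)\le(1+\varepsilon)\Lambda^*$ and $|D|\le\sigma(m,\varepsilon)$. Without the condition on $\Lambda$, the classical decomposition algorithm uses at most $m$ paths. With real multiplicities, Carathéodory's theorem also gives $m$ paths, without increasing $\Lambda$. Our main result determines what the two requirements cost together. We read $1/0$ as $\infty$.

**Theorem 1.** *For $m\ge2$ and $0\le\varepsilon\le1/2$,*
$$\sigma(m,\varepsilon)=\Theta\big(m\log\min\{m,1/\varepsilon\}\big),$$
*where the implied constants are absolute.*

Two lines of research are related to this question. The first deals with flows. Baier et al. bound the lengths of the paths [2] or their number [3], and Vatinlen et al. [13] minimize $|D|$ for a given flow without costs. Hendel and Kubiak [8] show that SLP is strongly NP-hard and give an FPTAS for flows of bounded value. Pieńkosz and Kołtyś [11] propose and test two algorithms for it. In [8], it is asked whether polynomially many different paths suffice for an optimal decomposition. A negative answer is claimed there, and SLP is conjectured not to be in NP. We correct this in Section 2.1.

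The second line deals with sparse solutions of integer programs. Eisenbrand and Shmonin [6] show that a feasible system $Mx=b$, $x\in\mathbb Z^N_{\ge0}$, with $m$ rows has a solution with at most $2m\log(4m\|M\|_\infty)$ non-zero entries. Aliev et al. [1] improve this to $2m\log(2\sqrt m\,\|M\|_\infty)$. For SLP, both bounds give $O(m\log m)$, whatever the value of $\varepsilon$. The lower bounds of [1, 5, 9] use columns with large entries and do not apply to paths. We know of no earlier valid superlinear lower bound for SLP, and of no earlier upper bound that is linear in $m$ for fixed $\varepsilon>0$.

Section 2 studies optimal decompositions and proves the lower bound of Theorem 1. Section 3 proves the bound $O(m\log(1/\varepsilon))$. Section 4 gives a polynomial algorithm with a weaker dependence on $\varepsilon$.

## 2 Optimal decompositions

### 2.1 A first upper bound

The following is the argument of Eisenbrand and Shmonin [6], applied to paths.

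**Proposition 1.** *Every instance has an optimal decomposition with at most $2m\log(3n)$ different paths.*

*Proof.* Take an optimal decomposition with the smallest number $N$ of different paths. Suppose that two different sets $S,S'$ of these paths have the same sum. We may assume that they are disjoint. Removing $\min_{P\in S}\mu_P$ units from each path of $S$ and adding as many to each path of $S'$ then decreases $N$, a contradiction.

Hence the $2^N$ subset sums are different. Each is a vector of $\mathbb Z_{\ge0}^m$ whose entries add up to at most $N(n-1)$. If $R=N/m\ge1$, we get
$$2^N\le\binom{N(n-1)+m}{m}\le(\mathrm eRn)^m .$$
Since $\mathrm eR\le3\cdot2^{R/2}$, it follows that $R\le2\log(3n)$. ∎

**Remark 1.** Such a decomposition is a certificate of polynomial size, so the decision version of SLP is in NP. Conjecture 1 and Lemmas 1 and 2 of [8] are therefore false. The step that fails in [8] is the assertion that the graphs of its class $\Xi$ have a unique optimal decomposition.

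### 2.2 The class of graphs $\Upsilon$

For each even $k\ge2$, we build a graph $\Upsilon_k$ with $O(2^k)$ arcs whose optimal decomposition is unique and has more than $k2^{k-1}$ paths. The triangular argument over subsets used below is adapted from Lindström's solution of the coin-weighing problem [10]. The additional difficulty is that a decomposition may use any path of the graph, and the unwanted paths must be excluded using only small costs.

**A program.** An *input* is a pair $(S,j)$ with $S\subseteq[k]$ and $0\le j\le k$. For $i\in[k]$, let
$$a_i=\begin{cases}0&\text{if } i\notin S,\\ 3&\text{if } i\in S\text{ and } i\le j,\\ 1&\text{if } i\in S\text{ and } i>j.\end{cases}$$
Let $p_1$ be the $k/2$-bit integer whose $l$-th most significant bit is 1 exactly when $2l-1\in S$. Define $p_2$ in the same way from the conditions $2l\in S$, and let $p_3=j$. A *test of type $r$ and threshold $\tau$* asks whether $p_r\ge\tau$.

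For $i\in[k]$, let $l=\lceil i/2\rceil$, and let $r=1$ if $i$ is odd and $r=2$ otherwise. Then
$$\mathbf 1[i\in S]=\sum_{u=1}^{2^l-1}(-1)^{u+1}\,\mathbf 1\big[p_r\ge u\,2^{k/2-l}\big],\tag{1}$$
because the right-hand side is the parity of $\lfloor p_r/2^{k/2-l}\rfloor$.

The program has a counter modulo 6 and a one-bit flag, both initially 0. It runs through all $x\in\{0,1\}^k$ in the order of the reflected Gray code, starting from $x=0$. In this order, one coordinate changes at a time, and coordinate $i$ changes $2^{k-i}$ times. When $x_i$ changes by $\delta=\pm1$, the program does the following:

1. It tests whether $p_3\ge i$ and stores the answer in the flag.
2. It performs the $2^l-1$ tests of (1). A positive answer to the $u$-th test adds $3\delta(-1)^{u+1}$ to the counter if the flag is set, and $\delta(-1)^{u+1}$ otherwise.

By (1), the counter equals $\sum_ia_ix_i$ modulo 6 when the program reaches $x$. The sequence of tests does not depend on the input, and its length is
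$$T=\sum_{i=1}^k2^{k-i+\lceil i/2\rceil}<3\cdot2^k .$$
Let $y_r$ be the number of tests of type $r$ with a positive answer. The numbers $y_1$ and $y_2$ depend only on $S$, and $y_3$ depends only on $j$.

**The graph.** There are $T+1$ layers of 12 nodes, one node for each state of the counter and the flag. There are three further nodes $s$, $v$ and $t$. Let $b=T+1$. The arcs are as follows:

- For each $S$, there is an arc $s\to v$ of cost $(T-y_1)+b(T-y_2)$.
- For each $j$, there is an arc of cost $b^2(T-y_3)$ from $v$ to the initial state in the first layer.
- For each test and each state in the layer before it, a *yes-arc* and a *no-arc* lead to the resulting states in the next layer. The yes-arc costs $b^{r-1}$, where $r$ is the type of the test. The no-arc costs 0.
- Each node of the last layer is joined to $t$ by an arc of cost 0.

The number of arcs is $24T+2^k+k+13\le80\cdot2^k$. Let $P(S,j)$ be the path that takes the arcs $S$ and $j$ and then answers every test correctly. Its cost is
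$$L=T(1+b+b^2)=b^3-1<27\cdot8^k .$$
The flow $f$ is the sum of the paths $P(S,j)$ over all $S\subseteq[k]$ and all $j\in S\cup\{0\}$. We call this decomposition $D_0$, and we delete the arcs and nodes that carry no flow.

**Lemma 1.** *In $\Upsilon_k$, we have $\Lambda^*=L$, and $D_0$ is the only optimal decomposition. It has $(k/2+1)2^k$ different paths.*

*Proof.* The number of paths is $\sum_S(|S|+1)=(k/2+1)2^k$. The average cost of a unit of flow is $L$ in every decomposition. Hence $\Lambda^*=L$, and every path of an optimal decomposition $D$ costs exactly $L$.

*All the paths of $D$ answer correctly.* Consider a path of $D$ that starts with the arcs $S$ and $j$ and uses $z_r$ yes-arcs of type $r$. Its cost is $L+\sum_rb^{r-1}(z_r-y_r)$. Since $|z_r-y_r|<b$, we have $z_r=y_r$ for each $r$.

Define the *weight* of a path as the sum of the thresholds of its yes-arcs. Among the tests of type $r$, the $y_r$ tests whose correct answer is positive have strictly smaller thresholds than the others. Our path therefore weighs at least as much as $P(S,j)$, with equality only if it is $P(S,j)$.

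The weight of $P(S,j)$ has the form $w(S)+w'(j)$. The sum of these lower bounds over all units of flow is thus determined by $f$, and so is the total weight. The two totals are equal for $D_0$, hence also for $D$. So $D$ uses only paths $P(S,j)$, with some multiplicities $\mu_{S,j}\ge0$.

*The multiplicities are those of $D_0$.* The vector $(a_i)$ depends on $j$ only through $u=|S\cap[j]|$. In $D_0$, each pair $(S,u)$ with $0\le u\le|S|$ occurs exactly once. Let
$$\nu_{S,u}=-1+\sum_{j:\,|S\cap[j]|=u}\mu_{S,j}\ \ge-1 .$$
The flow on the arc $S$ gives $\sum_u\nu_{S,u}=0$.

Let $\omega$ be a primitive sixth root of unity, so that $\omega^3=-1$ and $\omega-1=\omega^2$. For each $x\in\{0,1\}^k$, the flow through the layer at which the program reaches $x$ determines
$$\sum_{S,j}\mu_{S,j}\,\omega^{\sum_ia_ix_i}=\sum_{S,j}\mu_{S,j}\prod_{i\in S}\big(1+(\omega^{a_i}-1)x_i\big).$$
This multilinear polynomial in $x$ is therefore the same for $D$ and $D_0$.

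Suppose that some $\nu_{S,u}$ is non-zero, and choose such an $S$ maximal for inclusion. Comparing the coefficients of $\prod_{i\in S}x_i$ gives
$$\sum_u\nu_{S,u}(-2)^u\,\omega^{2(|S|-u)}=0 .$$
The non-zero polynomial $g(z)=\sum_u\nu_{S,u}z^u$ thus vanishes at $-2/\omega^2=2\omega$. Hence $g=(z^2-2z+4)\,q$ for a non-zero polynomial $q=\sum q_uz^u$ with integral coefficients. Since $g(1)=0$, we have $q(1)=0$.

All the coefficients of $(z^3+8)q=(z+2)g$ are at least $-3$, that is, $8q_u+q_{u-3}\ge-3$. If $q_u<0$, then $q_{u-3}\ge8|q_u|-3>|q_u|$. Every negative coefficient of $q$ is therefore outweighed by its own positive coefficient, and $q(1)>0$. This is a contradiction.

For each pair $(S,u)$, exactly one unit of flow thus follows a path $P(S,j)$ with $|S\cap[j]|=u$. In $D_0$, this unit takes the smallest such $j$. The sum of $j$ over all units is determined by $f$, so $D=D_0$. ∎

**Theorem 2.** *Let $2\le C\le m$. There is an instance with at most $m$ arcs and $\Lambda^*<C$ whose optimal decomposition is unique and has $\Omega(m\log C)$ different paths.*

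*Proof.* If $C<27\cdot8^2$, take $m$ parallel arcs of cost 1 from $s$ to $t$. Otherwise, let $k$ be the largest even integer with $27\cdot8^k\le C$. Then $k=\Omega(\log C)$ and $80\cdot2^k\le m$. Take $\lfloor m/(80\cdot2^k)\rfloor$ copies of $\Upsilon_k$ that share only $s$ and $t$. Every path stays in one copy. By Lemma 1, the optimal decomposition is unique and has at least $mk/320$ different paths. ∎

For $C=\min\{m,1/\varepsilon\}$, this instance satisfies $\varepsilon\Lambda^*<1$. The costs are integral, so every decomposition with $\Lambda\le(1+\varepsilon)\Lambda^*$ is optimal. This proves the lower bound of Theorem 1.

## 3 Nearly optimal decompositions

**Theorem 3.** *For every decomposition $D$ and every $0<\varepsilon\le1$, there is a decomposition $D'$ of the same flow with*
$$\Lambda(D')\le(1+\varepsilon)\Lambda(D)\qquad\text{and}\qquad|D'|\le128\,m\,\big(32+\log(1/\varepsilon)\big).$$

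We may delete isolated nodes, so that $n\le m+1$. Theorem 3 and Proposition 1 then give the upper bound of Theorem 1. We have not optimized the constants. The theorem is obtained by iterating the following lemma.

**Lemma 2.** *Let $K\ge64$ be an integer and let $|D|\ge128\,m\log K$. There is a decomposition $D'$ with $|D'|\le\frac{31}{32}|D|$ and $\Lambda(D')\le(1+5/K)\Lambda(D)$.*

*Proof of Theorem 3.* Let $\rho=|D|/(128m)$. As long as $\rho>32+\log(1/\varepsilon)$, apply Lemma 2 with $K=\lfloor2^\rho\rfloor$. Each application decreases $\rho$ by more than 1 and multiplies $\Lambda$ by at most $1+10\cdot2^{-\rho}$. The product of these factors is at most $\exp(20\cdot2^{-32}\varepsilon)\le1+\varepsilon$. ∎

The rest of this section proves Lemma 2. We first set some paths aside. Among the others, we find an exchange that eliminates many paths but preserves the flow only approximately. The paths set aside then absorb the error.

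Write $N=|D|$ and $L=\Lambda(D)$, and note that $N\ge768m$. If $L=0$, all the costs are zero and any decomposition with at most $m$ paths will do. We assume from now on that $L>0$.

### 3.1 The expanded graph

We use a coarse time expansion, in the spirit of the condensed networks of Fleischer and Skutella [7]. This subsection only requires $K\ge2$.

Let $\theta=L/K$. We *lift* a path of $D$ by replacing each of its nodes $v$ by $(v,\lfloor c/\theta\rfloor)$, where $c$ is the cost of the path up to $v$. Let $H$ be the union of the lifted paths. It is acyclic, with the source $(s,0)$ and sinks of the form $(t,i)$. Each of its arcs is a copy of an arc of $G$ and has the same cost.

A copy of an arc $a$ increases the second coordinate by $\lfloor\lambda_a/\theta\rfloor$ or by one more. So $a$ has at most $2(K+1)\le3K$ copies, and $H$ has at most $3Km$ arcs.

From now on, the paths of $D$ are viewed in $H$. Let $N_e$ be the number of different paths of $D$ through the arc $e$. Let $\pi$ be the linear map that projects a vector on the arcs of $H$ to $G$ by summing over the copies of each arc. A *flow of $H$* is a real vector, possibly with negative entries, that is conserved at every node except the source and the sinks.

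The *height* of $w=(v,i)$ is $h(w)=i\theta\le L$. Heights never decrease along a path. If a path $P$ of $D$ visits $w$ and then $w'$, its subpaths satisfy
$$\lambda(P[\cdot,w])<h(w)+\theta,\qquad\lambda(P[w,\cdot])\le L-h(w),\qquad\lambda(P[w,w'])<h(w')-h(w)+\theta.\tag{2}$$

### 3.2 Setting some paths aside

Let $\eta=K^{-6}$. Given disjoint sets $\mathcal X,\mathcal Y$ of paths of $D$, let $X_e$ and $Y_e$ be the numbers of their paths through $e$, counted without multiplicity. We call $e$ *exposed* if $Y_e<2KX_e$. We call $e$ *rigid* if it is exposed or if $X_e<\eta N_e$.

**Lemma 3.** *The sets $\mathcal X$ and $\mathcal Y$ can be chosen so that*
$$|\mathcal X|\le N/K^3,\qquad|\mathcal Y|\le N/10,\qquad\sum_{e\text{ rigid}}\eta N_e\le m,\qquad\sum_{e\text{ exposed}}X_e\le m .$$

*Proof.* Independently, put each path in $\mathcal X$ with probability $K^{-4}$, in $\mathcal Y$ with probability $K^{-1}$, and in neither set otherwise. Fix an arc $e$. Since $\eta\le K^{-4}/2$, Chebyshev's inequality gives $\Pr(X_e<\eta N_e)\le4K^4/N_e$.

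The variable $Y_e-2KX_e$ is a sum of $N_e$ independent terms, each of mean at least $1/(2K)$ and variance at most $2/K$. A sum $Z_\nu$ of $\nu\ge1$ such terms satisfies
$$\Pr\big(Z_\nu<\nu/(4K)\big)\le32K/\nu .\tag{3}$$
Thus $e$ is rigid with probability at most $(4K^4+32K)/N_e\le5K^4/N_e$. The third quantity in the lemma therefore has expectation at most $3Km\cdot5K^4\eta=15m/K$.

Given that a specified path through $e$ is in $\mathcal X$, the arc $e$ is exposed with probability $\Pr(Z_{N_e-1}<2K)$. This probability is at most $8K^2/N_e$: the bound is trivial if $N_e\le8K^2$, and follows from (3) otherwise. The fourth quantity therefore has expectation at most $3Km\cdot K^{-4}\cdot8K^2=24m/K$.

By Markov's inequality, the probability that one of the four conditions fails is at most $(1+10+15+24)/K<1$. ∎

Fix such sets and call the other paths *free*. We now scan the paths of $\mathcal X$ one after the other, each from the source. When we meet an exposed arc, we start a subpath called a *link* with this arc. The link ends at the first subsequent node that is a sink or lies on a currently free path. If this node is not a sink, one free path through it becomes the *guard* of the link and is no longer free. The scan resumes at the end of the link.

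By Lemma 3, there are at most $m$ links. Let $\mathcal F$ be the set of paths that are still free at the end. The construction has three properties:

- The links of a path of $\mathcal X$ are arc-disjoint and contain all its exposed arcs.
- Every link that does not end at a sink has its own guard.
- Every arc of a link is rigid or lies on no path of $\mathcal F$. Indeed, the first arc is exposed, and the tails of the other arcs lie on no free path.

### 3.3 An approximate exchange

As in Beck's partial colouring method [4], we use the pigeonhole principle to find two subsets that are far apart.

**Lemma 4.** *There are sets $B\subseteq\mathcal F$ and $S,S'\subseteq\mathcal F\setminus B$ with $|S\setminus S'|>N/16$, integers $y_Q$ with $|y_Q|<\mu_Q$ for $Q\in B$, and an integral flow $\Delta$ of $H$ such that*
$$\sum_{P\in S}\mu_P\pi(P)=\sum_{P\in S'}\mu_P\pi(P)+\sum_{Q\in B}y_Q\pi(Q)+\pi(\Delta).\tag{4}$$
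*Moreover, $|\Delta_e|\le X_e$ for every arc $e$, and $\Delta$ vanishes on the rigid arcs and on the arcs of the links.*

*Proof.* Let $v_P=\mu_P\pi(P)$ for $P\in\mathcal F$. Choose $B\subseteq\mathcal F$ so that $(v_Q)_{Q\in B}$ is a basis of the span of these vectors whose parallelepiped has maximum volume. Let $r=|B|\le m$. Then
$$|\mathcal F\setminus B|\ge N-N/K^3-N/10-2m\ge3N/4 .$$

For $S\subseteq\mathcal F\setminus B$, define real numbers $x_Q(S)$ by
$$\sum_{P\in S}v_P=\sum_{Q\in B}x_Q(S)\,\pi(Q).$$
Write $x_Q(S)=\lfloor x_Q(S)\rfloor+\eta\,\kappa_Q(S)+z_Q(S)$, where $\kappa_Q(S)\in\{0,\dots,K^6-1\}$ and $0\le z_Q(S)<\eta$.

The vector $c(S)=\sum_{Q\in B}z_Q(S)\,Q$ is a flow of $H$ with $0\le c_e(S)\le\eta N_e$. The flows of $H$ that lie between $\lfloor c(S)\rfloor$ and $\lceil c(S)\rceil$ form an integral polytope, which contains $c(S)$. Let $\tilde c(S)$ be a vertex of this polytope with the smallest total on the rigid arcs. By Lemma 3, this total is at most $m$.

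The *signature* of $S$ consists of the following four vectors.

1. The vector $(\lfloor x_Q(S)/\mu_Q\rfloor)_{Q\in B}$. It takes at most $(2\mathrm eN/m)^m$ values, as shown below.
2. The vector $(\kappa_Q(S))_{Q\in B}$. It takes at most $K^{6m}$ values.
3. The restriction of $\tilde c(S)$ to the rigid arcs. It takes at most $\binom{3Km+m}{m}\le(9K)^m$ values.
4. The vector $\lfloor\pi(c(S)-\tilde c(S))\rfloor$. Its entries lie in $[-3K,3K-1]$, so it takes at most $(6K)^m$ values.

For the first count, use coordinates in the basis $(v_Q)_{Q\in B}$. The first vector identifies the cube of the unit grid that contains $\sum_{P\in S}v_P$. This cube lies in the zonotope
$$[-1,1]^r+\sum_{P\in\mathcal F\setminus B}[0,v_P].$$
The volume of an $r$-dimensional zonotope is the sum of the absolute determinants of the $r$-subsets of its generators [12]. Here the generators are the $2v_Q$ for $Q\in B$ and the $v_P$ for $P\in\mathcal F\setminus B$. By the choice of $B$, each absolute determinant is at most $2^r$. The number of cubes is thus at most $2^r\binom Nr\le(2\mathrm eN/m)^m$.

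Let $R=N/m$. Since $R\ge128\log K\ge768$, both $K^8$ and $300R$ are at most $2^{R/16}$. The number of signatures is therefore at most $(300RK^8)^m\le2^{N/8}$, and at least $2^{5N/8}$ sets share a signature. At most $(8\mathrm e)^{N/8}<2^{5N/8}$ sets differ from a given set in $N/8$ elements or fewer. So two sets $S,S'$ with the same signature differ in more than $N/8$ elements, and we may assume that $|S\setminus S'|>N/16$.

Let $y_Q=\lfloor x_Q(S)\rfloor-\lfloor x_Q(S')\rfloor$ and $\Delta=\tilde c(S)-\tilde c(S')$. The first part of the signature gives $|y_Q|<\mu_Q$. The second part gives
$$\sum_{P\in S}v_P-\sum_{P\in S'}v_P=\sum_{Q\in B}y_Q\pi(Q)+\pi\big(c(S)-c(S')\big).$$
In particular, $\pi(c(S)-c(S'))$ is integral. The vectors $\pi(c(S)-\tilde c(S))$ and $\pi(c(S')-\tilde c(S'))$ thus differ by an integral vector. By the fourth part, they are equal. Hence $\pi(c(S)-c(S'))=\pi(\Delta)$, which proves (4).

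By the third part, $\Delta$ vanishes on the rigid arcs. It also vanishes on the arcs that lie on no path of $\mathcal F$, and hence on all the arcs of the links. If $e$ is not rigid, then $|\Delta_e|\le\lceil\eta N_e\rceil\le X_e$. ∎

### 3.4 Absorbing the error

Define new multiplicities, all non-negative, by
$$\mu'_P=\begin{cases}0&\text{if }P\in S\setminus S',\\ 2\mu_P&\text{if }P\in S'\setminus S,\\ \mu_P+y_P&\text{if }P\in B,\\ \mu_P-1&\text{if }P\in\mathcal X,\\ \mu_P&\text{otherwise.}\end{cases}$$
Let $g=\Delta+\sum_{P\in\mathcal X}P$. By Lemma 4, $g$ is an integral flow of $H$, and
$$f=\sum_P\mu'_P\pi(P)+\pi(g),\qquad0\le g_e\le2X_e .$$

**Steps and blocks.** We have $g_e=X_e$ on the exposed arcs and on the arcs of the links. We can therefore subtract every link from $g$ and replace it by a single new arc carrying one unit. No flow is left on the exposed arcs. Decompose the resulting acyclic flow into unit paths and restore the links.

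This writes $g$ as the sum of a family $\mathcal W$ of at most $2|\mathcal X|$ paths from the source to the sinks, of total cost at most $2|\mathcal X|L$. Each of these paths is a sequence of *steps*. A step is a link or an arc that is not exposed, and each link is used exactly once.

The *excess* of a step $\alpha$ from $w$ to $w'$ is $\max\{0,\lambda(\alpha)-h(w')+h(w)\}$. It is at most $\lambda(\alpha)$. Every step is a subpath of a path of $D$, so by (2) its excess is also less than $\theta$.

Split each path of $\mathcal W$ into *blocks* of consecutive steps, closing a block as soon as its total excess reaches $\theta$. Every block has excess less than $2\theta$. A block is *inner* if it is not the last block of its path. An inner block costs at least $\theta$, so there are at most $2K|\mathcal X|$ inner blocks.

**Partners.** We give each inner block its own *partner*. This is a guard or a path of $\mathcal Y$ that passes through the last node of one of the steps of the block.

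If the block contains a link, this link does not end at a sink, and we take its guard. The other inner blocks consist of arcs $e$ that are not exposed, so $Y_e\ge2KX_e\ge Kg_e>0$. For such a block $\beta$ and for $Q\in\mathcal Y$, let
$$\phi(\beta,Q)=\sum_{e\in\beta\cap Q}\frac{\lambda_e}{\theta\,Y_e}.$$
An arc $e$ occurs in at most $g_e$ blocks. Hence
$$\sum_Q\phi(\beta,Q)=\frac{\lambda(\beta)}\theta\ge1,\qquad\sum_\beta\phi(\beta,Q)\le\sum_{e\in Q}\frac{g_e\lambda_e}{\theta\,Y_e}\le\frac{\lambda(Q)}{K\theta}\le1 .$$
It follows that any $p$ of these blocks together share arcs with at least $p$ paths of $\mathcal Y$. By Hall's theorem, they have different partners.

**Splicing.** Let $W\in\mathcal W$ have $l$ inner blocks. Let $Q_1,\dots,Q_l$ be their partners, meeting them at the nodes $w_1,\dots,w_l$. Let $w_0$ and $w_{l+1}$ be the two ends of $W$. Each partner has $\mu'_{Q_i}=\mu_{Q_i}\ge1$. We replace $W$ and one unit of each $Q_i$ by the $l+1$ paths
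$$Q_i[\cdot,w_i]\ \ W[w_i,w_{i+1}]\ \ Q_{i+1}[w_{i+1},\cdot],\qquad0\le i\le l,$$
where the first part is empty for $i=0$ and the last part is empty for $i=l$. This does not change the flow.

The middle part consists of whole steps from at most two blocks. By (2), each new path therefore costs at most
$$\big(h(w_i)+\theta\big)+\big(h(w_{i+1})-h(w_i)+4\theta\big)+\big(L-h(w_{i+1})\big)=L+5\theta .$$

We do this for every $W\in\mathcal W$ and project the paths to $G$. The result is a decomposition of $f$ with $\Lambda\le(1+5/K)L$. More than $N/16$ paths have been eliminated, and at most $(2K+2)|\mathcal X|\le3N/K^2\le N/32$ have been created. This proves Lemma 2. ∎

**Corollary 1.** *Let $m,C\ge2$. Over the instances with at most $m$ arcs and $\Lambda^*<C$, the worst-case number of different paths needed by an optimal decomposition is $\Theta(m\log\min\{m,C\})$.*

*Proof.* The costs are integral, so Theorem 3 with $\varepsilon=1/C$ turns an optimal decomposition into an optimal decomposition. Together with Proposition 1, this gives the upper bound. Theorem 2 gives the lower bound. ∎

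## 4 A polynomial algorithm

Lemma 4 applies the pigeonhole principle to exponentially many sets, so it does not yield a polynomial algorithm. If we can afford to set aside one path for each arc of $H$, a direct rounding is possible.

**Theorem 4.** *Given a decomposition $D$ and an integer $K\ge2$, a decomposition $D'$ with $|D'|\le9Km$ and $\Lambda(D')\le(1+2/K)\Lambda(D)$ can be computed in time polynomial in $K$ and in the sizes of the instance and of $D$.*

*Proof.* As before, assume that $L=\Lambda(D)>0$. Build the graph $H$ of Section 3.1, which has $M\le3Km$ arcs, and proceed as follows.

1. Consider the arcs $e$ of $H$ in turn. If a path with positive multiplicity uses $e$, remove one unit of this path and call the unit $Q_e$.
2. Using Carathéodory's theorem, write the remaining flow of $H$ as $\sum x_PP$, with $x_P\ge0$, over at most $M$ paths of $D$. Output $\lfloor x_P\rfloor$ units of each path $P$. The fractional parts $\{x_P\}$ define an integral flow $g$ of value at most $M$. Note that $Q_e$ exists whenever $g_e>0$.
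3. Let $\Phi_e(\tau)$ be the sum of $\{x_P\}$ over the paths that use $e$ and reach its tail at cost at most $\tau$. Make $g_e$ copies of $e$. The $i$-th copy has the *departure label* $\tau=\min\{\tau':\Phi_e(\tau')\ge i\}$ and the *arrival label* $\tau+\lambda_e$.
4. For each unit $Q_e$, let $w$ be the head of $e$. If $w$ is a sink, output $Q_e$. Otherwise cut $Q_e$ at $w$. Its first part has the arrival label $h(w)$, and its second part has the departure label $h(w)+\theta$.
5. At each node other than the source and the sinks, sort the arrivals and the departures by label and join them in this order. Output the resulting paths.

At a node $w$ of step 5, there are as many arrivals as departures, and all the labels lie in $[h(w),h(w)+\theta]$. For $h(w)\le\tau<h(w)+\theta$, the number of arrival labels not exceeding $\tau$ is at least
$$\sum_{e\text{ into }w,\ g_e>0}\big(\lfloor\Phi_e(\tau-\lambda_e)\rfloor+1\big)\ \ge\sum_{e\text{ into }w}\Phi_e(\tau-\lambda_e)\ =\sum_{e\text{ out of }w}\Phi_e(\tau).$$
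The last sum is at least the number of departure labels not exceeding $\tau$. Each arrival is therefore joined to a departure whose label is at least as large.

By (2) and induction along a path of step 5, the cost accumulated so far never exceeds the current label by more than $\theta$. If the path ends with a copy of an arc, its last label is at most $L$, so it costs at most $L+\theta$. If it ends with a second part that starts at $w$, it costs at most $(h(w)+2\theta)+(L-h(w))=L+2\theta$.

Step 2 outputs at most $M$ different paths, and steps 4 and 5 together output at most $2M$. Their projections to $G$ form $D'$. All the steps take polynomial time. ∎

**Remark 2.** With $K=\lceil2/\varepsilon\rceil$ and $0<\varepsilon\le1$, the output of any algorithm for SLP can be reduced to $O(m/\varepsilon)$ different paths, at the price of a factor $1+\varepsilon$ in its performance ratio.

## 5 Conclusion and perspectives

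| Multiplicities | Requirement on the longest path | Different paths in the worst case |
|---|---|---|
| real | optimal | $m$ (classical) |
| integral | none | $m$ (classical) |
| integral | at most $(1+\varepsilon)\Lambda^*$, with $0<\varepsilon\le1/2$ | $\Theta(m\log\min\{m,1/\varepsilon\})$ |
| integral | optimal, with $\Lambda^*<C$ and $C\ge2$ | $\Theta(m\log\min\{m,C\})$ |
| integral | optimal | $\Theta(m\log m)$ (upper bound from [6]) |

Table 1: Summary

Table 1 collects the bounds. Two questions remain open. The first is whether the bound of Theorem 3 can be reached in polynomial time from a given decomposition, since our algorithm has $1/\varepsilon$ in place of $\log(1/\varepsilon)$. The second concerns restricted graphs. Our lower bound relies on the layered structure of $\Upsilon_k$, and the dependence on $\varepsilon$ may be smaller for planar or series-parallel graphs.
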